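# A Termwise Sequential Approximation Bound for Linear Learning Problems, with Applications to the Last Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang's sequential approximation bound controls the total movement of a minimum-norm solution as observations are added. We prove a termwise version for linear learning problems in a Hilbert space. When the data are in random order, each step in the interior of the sequence, measured along the new input, obeys the bound previously known for the average step. The price is a factor of order $\sqrt{\min(p,\log n)}$, where $n$ is the sample size and the inputs have $p$ moments, and this factor is optimal. Applications to regression and classification give generalization bounds for the last solution under Zhang's moment conditions, with no logarithm for any loss exponent $q<2$.

## 1 Introduction

Many batch learning algorithms return the vector of smallest norm that fits the training data. As the sample grows, such an algorithm produces a sequence of solutions. It generalizes well if adding an observation changes the prediction at that observation only slightly.

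Zhang [13] proved that, for nested convex constraints, the squared steps of this sequence sum to at most the increase of the squared norm. For a loss with exponent $1\le q\le2$ and inputs with $p=2q/(2-q)$ moments, he deduced generalization bounds that hold on average over the sample size. They do not apply to the solution computed from all the data, unless one assumes that more data always help. The same telescoping argument appears in [6, 8], and the recent interpolation bound of Raginsky and Recht [8] likewise concerns the best sample size up to $n$.

Two other methods do reach the last solution. Leave-one-out analysis works for the hard-margin support vector machine [12] and for penalized problems [14], but in the latter case its estimates deteriorate as the penalty approaches a hard constraint. Uniform convergence gives the desired rate for $q=1$ by contraction [1]. For $q=2$ and bounded data, Srebro, Sridharan and Tewari [10] obtain it up to a factor $\log^3n$ in the squared loss. Sharper results are known for covariance estimation [9], Gaussian inputs [15], and margin errors with bounded inputs [5]. We know of no earlier result that gives Zhang's rate for the last solution when $1<q<2$ and only $p$ moments exist.

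In this paper we bound the individual terms of the sequence. Zhang's inequality is an identity for linear equality constraints, so the bound on the sum cannot be reduced. We show instead that, in random order, the movement along the inputs is spread almost evenly over the steps. The resulting generalization bounds have no logarithm for $q<2$ and a single logarithm in the squared loss for $q=2$. They keep the coefficient one on the training error. Unlike [5, 10], we state all bounds in expectation.

The proof uses generic chaining and the geometry of ellipsoids, as developed by Talagrand [11]. The idea of separating a locally ellipsoidal metric from a second-order error comes from van Handel's work on random matrices [2]. Our additional ingredient is a short code that locates the large values of a nonlinear loss. It combines the perceptron potential argument [7] with the device of naming the first acceptable entry of a shared random list (see [4]).

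Section 2 proves the termwise bound, and Section 3 applies it to linear learning formulations. Section 4 treats regression and contains the lower bounds. Section 5 treats classification, and Section 6 concludes.

## 2 A generic termwise approximation bound

Let $H$ be a real Hilbert space with inner product $w^Tx$, and write $w^2=\|w\|^2$. Fix $1\le q\le2$ and put

$$p=\frac{2q}{2-q}\in[2,\infty],\qquad \kappa_h=\min(p,\log_2 4h).$$

Thus $1/q=1/2+1/p$. For $p=\infty$, all $p$-norms and $p$-means are suprema. We write $E^{1/q}Y$ for $(EY)^{1/q}$. The letter $K$ denotes an absolute constant, which may change from line to line.

An observation consists of an input $x_i\in H$ and a convex, lower semicontinuous loss $L_i:\mathbb R\to[0,\infty]$. Define

$$F_k(w)=w^2+\sum_{i=1}^kL_i(w^Tx_i),\qquad w_k=\arg\min_wF_k(w),\qquad V_k=F_k(w_k).\tag{1}$$

We assume that $F_n$ is finite somewhere. By strong convexity, $w_0,\dots,w_n$ then exist and are unique. If the losses take only the values $0$ and $\infty$, then $w_k$ is the minimum-norm feasible point and $V_k=w_k^2$.

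We first record Zhang's inequality in this notation.

**Proposition 1.** *For $0\le j\le k\le n$,*

$$(w_k-w_j)^2+\sum_{i=j+1}^kL_i(w_k^Tx_i)\le V_k-V_j.$$

*Proof.* Strong convexity gives $F_j(w_k)\ge V_j+(w_k-w_j)^2$. Add the remaining losses to both sides. ∎

In particular, $\sum_{k=m}^n(w_k-w_{k-1})^2\le V_n-V_{m-1}$, which for hard constraints is Theorem 1 of [13]. Let $M$ be the $p$-mean of $\|x_m\|,\dots,\|x_n\|$. Hölder's inequality gives the form in which that theorem is used:

$$\Big[\frac1{n-m+1}\sum_{k=m}^n|(w_k-w_{k-1})^Tx_k|^q\Big]^{1/q}\le M\sqrt{\frac{V_n-V_{m-1}}{n-m+1}}.\tag{2}$$

Our aim is to remove the average from (2). The first lemma bounds a step by a Lipschitz function of the old prediction. Given an observation $(x,L)$, define the square root of a Moreau envelope,

$$f(t)=\inf_{u:\,L(u)<\infty}\big[(t-u)^2+x^2L(u)\big]^{1/2}.\tag{3}$$

This function is non-negative and 1-Lipschitz, and $f(t)^2\le x^2L(t)$ whenever $L(t)<\infty$.

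**Lemma 1.** *Let $F:H\to(-\infty,\infty]$ be such that $F(w)-w^2$ is convex. Suppose that $v$ minimizes $F(w)$ and $v'$ minimizes $F(w)+L(w^Tx)$, both with finite values. Then $|(v'-v)^Tx|\le f(v^Tx)$.*

*Proof.* Put $D=v'-v$, $t=v^Tx$ and $\delta=D^Tx$, and assume $\delta\ne0$. Since $F(v)\le F(v')-D^2$, for $0\le\theta\le1$ we have

$$F(v+\theta D)\le(1-\theta)F(v)+\theta F(v')-\theta(1-\theta)D^2\le F(v')-(1-\theta^2)D^2.$$

The minimality of $v'$ therefore gives

$$L(t+\theta\delta)\ge L(t+\delta)+(1-\theta^2)D^2.$$

Write $u=t+\theta\delta$ in (3), and note that $x^2D^2\ge\delta^2$. For $0\le\theta\le1$, the bracket in (3) is at least $\theta^2\delta^2+(1-\theta^2)\delta^2=\delta^2$. For $\theta>1$, its first term exceeds $\delta^2$. For $\theta<0$, convexity and $L(t)\ge L(t+\delta)$ give $L(u)\ge L(t)\ge D^2$, so its second term is at least $\delta^2$. ∎

The second lemma approximates a vector in seminorms that depend on the vector and are revealed gradually. For a positive semidefinite operator $S$, let $\|y\|_S^2=y^TSy$.

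**Lemma 2.** *Let $T$ be a subset of the unit ball of a finite-dimensional $H$. Suppose that each $w\in T$ is assigned operators $0\preceq S_0\preceq S_1\preceq\cdots$ with $\tau(w)=\sup_j\operatorname{tr}S_j<\infty$. Suppose also that $(S_0,\dots,S_j)$ takes at most $2^{2^{j+1}}$ values on $T$. Then there are maps $z_j:T\to H$, with $z_0=0$, such that $z_j$ takes at most $\exp(K2^j)$ values and*

$$\sum_{j\ge0}2^{j/2}\|w-z_j(w)\|_{S_j}\le K\sqrt{\tau(w)}.$$

*Proof.* Let $s_{j,1}\ge s_{j,2}\ge\cdots$ be the square roots of the eigenvalues of $S_j$, padded with zeros. Put $e_j=2^{-j}\sum_{i\le2^j}s_{j,i}$. Each $s_{j,i}$ increases with $j$ to a limit $s_i$, and $\sum_is_i^2=\tau(w)$. The running means of $(s_i)$ are non-increasing, so Hardy's inequality gives

$$\sum_{j\ge0}2^je_j^2\le2\sum_{a\ge1}\Big(\frac1a\sum_{i\le a}s_i\Big)^2\le8\tau(w).\tag{4}$$

Let $H_0=\{0\}$. For $j\ge1$, let $H_j$ be spanned by $H_{j-1}$ and the $2^{j-1}$ leading eigenvectors of $S_j$, or all of them if there are fewer. Eigenvectors are chosen by a fixed rule. Then $\dim H_j\le2^j$, and $H_j=H$ for large $j$. Also $\|y\|_{S_j}\le2e_j\|y\|$ for $y\perp H_j$.

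Let $P_j$ be the projection onto $H_j$, and put $g_j=(P_j-P_{j-1})w$. We have $\sum_jg_j^2\le1$. Since the operators increase,

$$\|w-P_jw\|_{S_j}\le\sum_{a\ge j}\|g_{a+1}\|_{S_a}\le2\sum_{a\ge j}e_a\|g_{a+1}\|.\tag{5}$$

It remains to discretize $P_jw$. Let $\eta_j$ be the smallest positive multiple of $2^{-j}$ that is at least $\|g_j\|$. It has at most $2^j$ possible values. Put $\rho_0=0$ and $\rho_j=\rho_{j-1}/2+\eta_j$, so that $\sum_j\rho_j^2\le4\sum_j\eta_j^2\le K$. On $H_j$, define

$$\|y\|_*^2=y^2+\|y\|_{S_j}^2/e_j^2,$$

omitting the second term if $S_j=0$.

We choose $z_j\in H_j$ inductively so that $\|P_jw-z_j\|_*\le\rho_j/2$. By the induction hypothesis, $P_jw$ lies in the Euclidean ball of $H_j$ with center $z_{j-1}$ and radius $\rho_j$. Fix a maximal subset of this ball that is $\rho_j/2$-separated in $\|\cdot\|_*$, and let $z_j$ be its point nearest to $P_jw$ in that norm.

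The open $\|\cdot\|_*$-balls of radius $\rho_j/4$ around the points of this subset are disjoint, and they lie in a Euclidean ball of radius $5\rho_j/4$. By comparison of volumes, eigenvalue interlacing and the arithmetic-geometric mean inequality, their number is at most

$$5^{2^j}\prod_{i\le2^j}(1+s_{j,i}/e_j)\le10^{2^j}.$$

Thus $z_j$ is determined by $(S_0,\dots,S_j)$ and one of at most $\prod_{a\le j}2^a10^{2^a}$ further choices. This proves the cardinality bound.

Finally, $\|P_jw-z_j\|_{S_j}\le e_j\rho_j$. Together with (5), this bounds the sum in the lemma by $K\sum_j2^{j/2}e_j(\rho_j+\|g_{j+1}\|)$. Apply the Cauchy–Schwarz inequality and (4). ∎

The next lemma is the main estimate. It compares the two halves of a randomly split sample.

**Lemma 3.** *Let $x_1,\dots,x_{2h}\in H$, and put $X=(\sum_i\|x_i\|^p)^{1/p}$. Let $f_1,\dots,f_{2h}:\mathbb R\to[0,\infty)$ be 1-Lipschitz. Let $\epsilon_1,\dots,\epsilon_h$ be independent uniform signs, and put $\epsilon_{h+i}=-\epsilon_i$. If $W$ is any function of the signs with values in a fixed ball of radius $B$, then*

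$$E^{1/q}\sum_{i:\,\epsilon_i=1}f_i(W^Tx_i)^q\le E^{1/q}\sum_{i:\,\epsilon_i=-1}f_i(W^Tx_i)^q+K\sqrt{\kappa_h}\,BX.$$

*Proof.* Write $\kappa=\kappa_h$. The case $BX=0$ is trivial.

*Step 1: normalization.* We absorb the center of the ball into the $f_i$, and project $W$ onto the span of the $x_i$. Replacing $(W,x_i)$ by $(W/B,Bx_i)$ makes $B=1$. Replacing $(x_i,f_i(t))$ by $(x_i/\alpha,f_i(\alpha t)/\alpha)$ for a suitable $\alpha>0$ makes $X=1/2$.

Let $\nu_i=\|x_i\|^p/(2X^p)+1/(4h)$, or $\nu_i=1/(2h)$ if $p=\infty$. Then $\sum_i\nu_i=1$ and $\|x_i\|\le\nu_i^{1/p}$. Put

$$r=E^{1/q}\sum_{i=1}^{2h}f_i(W^Tx_i)^q,$$

which we may assume positive, and define

$$u_i=\frac{x_i}{\nu_i^{1/p}},\qquad \phi_i(w)=\frac{f_i(w^Tx_i)}{\nu_i^{1/p}},\qquad t_i=r\sqrt{\nu_i},\qquad \psi_i(w)=t_i^{2-q}\phi_i(w)^q.$$

Then $\|u_i\|\le1$, $|\phi_i(w)-\phi_i(v)|\le|u_i^T(w-v)|$, and $\psi_i(w)=r^{2-q}f_i(w^Tx_i)^q$. With $\Psi(w)=\sum_i\psi_i(w)$, we have

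$$\sum_it_i^2=E\,\Psi(W)=r^2.$$

It suffices to prove

$$E\,\epsilon^T\psi(W)\le K\sqrt\kappa\,r.\tag{6}$$

Indeed, let $a$ be the left side of the lemma and $b$ the first term on its right side. If $a>b$, then $r\le2a$, and (6) gives

$$a^{q-1}(a-b)\le a^q-b^q\le K\sqrt\kappa\,r^{q-1}\le2K\sqrt\kappa\,a^{q-1}.$$

The left side of (6) is at most $r^2$, so we may assume $r\ge1$.

*Step 2: a family of codes.* For integers $l\ge0$ and $k\in\mathbb Z$, put

$$\delta_k=2^{-k},\qquad\Lambda_l=2^{\kappa2^l},\qquad G_{l,k}=\{i:\delta_k/\Lambda_l\le t_i\le6\delta_k\}.$$

For each non-empty $G_{l,k}$, draw a sequence of infinite lists with independent uniform entries from $G_{l,k}$. All lists are independent of one another and of the signs. The same lists serve for every $w$ in the finite range $T$ of $W$.

Fix $w\in T$ and $l$. Start from $v=0$, and process the scales $k=1,2,\dots$ in turn. At scale $k$, call $i\in G_{l,k}$ *bad* if $|u_i^T(w-v)|>\delta_k$. While more than $\Lambda_l^{-3}|G_{l,k}|$ indices are bad, do the following:

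- Take the next unused list for $G_{l,k}$. Let its first bad entry be $i$, in position $J$.
- Add $\pm\delta_ku_i$ to $v$, using the sign of $u_i^T(w-v)$.
- Write the bit 1, the sign, and $J$ in a prefix code of length at most $1+2\log_2J$.

When the scale is finished, write the bit 0. At that moment, let $v_{l,k}$ be the value of $v$, let $U_{l,k}$ be the set of bad indices, and let $N_{l,k}$ be the number of bits written so far. Given the lists, $v_{l,k}$ can be decoded from these bits.

For $k\le0$, put $v_{l,k}=0$, $N_{l,k}=0$ and $U_{l,k}=\emptyset$. No index is bad at these scales, because $|u_i^Tw|\le1$.

An update at scale $k$ decreases $(w-v)^2$ by at least $\delta_k^2$. Hence the sum of $\delta_k^2$ over all updates is at most one. Given the past, $J$ is geometric with mean at most $\Lambda_l^3$, so an update writes at most $3+6\kappa2^l$ bits in conditional expectation. Since $\sum_{k'\ge k}\delta_{k'}^2=\frac43\delta_k^2$, we obtain

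$$E_{\rm lists}\sum_{k\ge1}\delta_k^2N_{l,k}\le K\kappa2^l.\tag{7}$$

An index $i$ belongs to $G_{l,k}$ only if $\delta_k\le\Lambda_lt_i$. The stopping rule therefore gives

$$\sum_k\delta_k^2|U_{l,k}|\le\Lambda_l^{-3}\sum_k\delta_k^2|G_{l,k}|\le\frac{4r^2}{3\Lambda_l}.\tag{8}$$

*Step 3: truncation levels.* For $j\ge0$, let $b_{j,i}$ be the supremum of $t_i$ and of all numbers $6\delta_k$ such that, for some $l$,

$$i\in G_{l,k},\qquad\phi_i(v_{l,k})>2\delta_k,\qquad N_{l,k}<2^{j-l}.$$

The vectors $b_j$ increase with $j$. Given the lists, $b_0,\dots,b_j$ are determined by the first $2^{j-l}$ bits of the codes with $l<j$. This is fewer than $2^{j+1}$ bits in all. The vector $b_0$ depends neither on $w$ nor on the lists.

If $(l,k)$ contributes to $b_{j,i}$, then either $\phi_i(w)>\delta_k$ or $i\in U_{l,k}$. Since $t_i\le6\delta_k$ on $G_{l,k}$, inequality (8) gives

$$\sum_it_i^{2-q}b_{j,i}^q\le r^2+36\Psi(w)+36\sum_{l,k}\delta_k^2|U_{l,k}|\le K(r^2+\Psi(w)).\tag{9}$$

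Apply Lemma 2 to $S_j=\sum_it_i^{2-q}b_{j,i}^q\,u_iu_i^T$, and define $\pi_j(w)\in\mathbb R^{2h}$ by

$$\pi_{j,i}(w)=t_i^{2-q}\min\big(\phi_i(z_j(w)),b_{j,i}\big)^q.$$

Given the lists, $\pi_j$ takes at most $\exp(K2^j)$ values. The vector $\pi_0$ is a constant.

For $b\ge t>0$, the function $y\mapsto t^{2-q}\min(y,b)^q$ on $[0,\infty)$ has Lipschitz constant $qt^{2-q}b^{q-1}\le2(t^{2-q}b^q)^{1/2}$. Consequently,

$$\|\psi(w)-\pi_j(w)\|\le2\|w-z_j(w)\|_{S_j}+R_j,\qquad R_j^2=\sum_{i:\,\phi_i(w)>b_{j,i}}\psi_i(w)^2.\tag{10}$$

*Step 4: the truncation error.* In this step we omit the argument $w$. Only indices with $\phi_i>t_i$ contribute to $R_j$. For such an index, choose $k$ with $3\delta_k<\phi_i\le6\delta_k$, and then the smallest $l$ with $i\in G_{l,k}\setminus U_{l,k}$. This $l$ exists, because for large $l$ we have $i\in G_{l,k}$ and $U_{l,k}=\emptyset$. Let $D_{l,k}$ be the set of indices assigned to $(l,k)$.

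If $i\in D_{l,k}$, then $\phi_i(v_{l,k})>2\delta_k$. Hence $b_{j,i}\ge\phi_i$ as soon as $2^j>2^lN_{l,k}$. In particular, the scales $k\le0$ never contribute. Put

$$\beta_{l,k}=\sum_{i\in D_{l,k}}\psi_i\,(t_i/\phi_i)^{2-q}.$$

Since $\psi_i=\phi_i^2(t_i/\phi_i)^{2-q}$, we have $\sum_{i\in D_{l,k}}\psi_i^2\le36\delta_k^2\beta_{l,k}$. The triangle inequality and a geometric sum over $j$ give

$$\sum_{j\ge0}2^{j/2}R_j\le K\sum_{l\ge0}2^{l/2}\sum_{k\ge1}\sqrt{\delta_k^2N_{l,k}\,\beta_{l,k}}.\tag{11}$$

We claim that

$$\sum_{k\ge1}\beta_{l,k}\le K\,2^{-2^{l-1}}(r^2+\Psi).\tag{12}$$

For $l=0$, this follows from $t_i<\phi_i$. For $l\ge1$, each $i\in D_{l,k}$ satisfies either $i\in U_{l-1,k}$ or $t_i<\delta_k/\Lambda_{l-1}$. Indices of the first kind contribute at most $36\delta_k^2$ each, hence at most $48r^2/\Lambda_{l-1}$ in total by (8).

For indices of the second kind there are two cases. If $\kappa=p$, then $p(2-q)=2q\ge2$ gives

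$$(t_i/\phi_i)^{2-q}\le\Lambda_{l-1}^{-(2-q)}\le2^{-2^l},$$

so they contribute at most $2^{-2^l}\Psi$. If $\kappa=\log_24h$, there are no such indices, since $r\ge1$ gives $t_i\ge(4h)^{-1/2}\ge\delta_k/\Lambda_{l-1}$. This proves (12).

Define

$$\Gamma(w)=\sum_{j\ge0}2^{j/2}\|\psi(w)-\pi_j(w)\|.$$

We bound the first term of (10) by Lemma 2 and (9). For the second, we apply the Cauchy–Schwarz inequality to the inner sum in (11), use (12), and then use Minkowski's inequality and (7). This yields

$$E^{1/2}_{\rm lists}\Gamma(w)^2\le K\sqrt{r^2+\Psi(w)}\Big(1+\sqrt\kappa\sum_{l\ge0}2^l2^{-2^{l-2}}\Big)\le K\sqrt{\kappa(r^2+\Psi(w))}.$$

Since $W$ is independent of the lists, $E\,\Gamma(W)^2\le K\kappa r^2$.

*Step 5: chaining.* Fix the lists. Let $Z$ be the supremum of $|\epsilon^Ty|/(2^{j/2}\|y\|)$ over $j\ge1$ and the non-zero values $y$ of $\pi_j-\pi_{j-1}$ on $T$. Hoeffding's inequality gives $P(|\epsilon^Ty|>u\|y\|)\le2e^{-u^2/4}$. Therefore

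$$P(Z>u)\le\sum_{j\ge1}2\exp(K2^j-u^22^j/4),$$

and $EZ^2\le K$. Almost surely $\Gamma$ is finite on $T$, so $\pi_j\to\psi$ there. Summing the increments gives $\epsilon^T(\psi(W)-\pi_0)\le3Z\,\Gamma(W)$. Since $E\,\epsilon^T\pi_0=0$, the Cauchy–Schwarz inequality proves (6). ∎

We can now state the main result.

**Theorem 1.** *Fix $n$ observations with $V_n<\infty$, and let $1\le m<k\le n$. Put observations $m,\dots,n$ in uniformly random order, and let $M$ be the $p$-mean of their input norms. With $h=\min(k-m,\,n-k+1)$, the solutions of (1) satisfy*

$$E^{1/q}|(w_k-w_{k-1})^Tx_k|^q\le K\sqrt{\kappa_h}\;M\sqrt{\frac{V_n-V_{m-1}}{h}}.$$

*Proof.* The number $B^2=V_n-V_{m-1}$ does not depend on the order. Proposition 1 gives

$$\|w_{k-1}-w_{k-h-1}\|\le B,\qquad\sum_{i=k-h}^{k-1}L_i(w_{k-1}^Tx_i)\le B^2.\tag{13}$$

Let $f_i$ be the function (3) for observation $i$.

Pair position $i$ with position $i+h$, for $k-h\le i<k$. Condition on the unordered pairs and on all other positions. The orientations of the pairs are then independent uniform signs, and $w_{k-1}$ is a function of these signs with values in a fixed ball of radius $B$.

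Let $X$ be the $p$-norm of the $2h$ paired input norms. By (13) and Hölder's inequality,

$$\sum_{i=k-h}^{k-1}f_i(w_{k-1}^Tx_i)^q\le\sum_{i=k-h}^{k-1}\|x_i\|^qL_i(w_{k-1}^Tx_i)^{q/2}\le(BX)^q.$$

Apply Lemma 3 and remove the conditioning. Since $E^{1/q}X^q\le(2h)^{1/p}M$, we obtain

$$E^{1/q}\sum_{i=k}^{k+h-1}f_i(w_{k-1}^Tx_i)^q\le K\sqrt{\kappa_h}\,B\,h^{1/p}M.$$

The $h$ summands have the same expectation, so

$$E^{1/q}f_k(w_{k-1}^Tx_k)^q\le KBM\sqrt{\kappa_h/h}.\tag{14}$$

Lemma 1 with $F=F_{k-1}$ completes the proof. ∎

For a prescribed step, Proposition 1 alone gives $M\sqrt{V_n-V_{m-1}}$, which does not decay with the length of the sequence. Theorem 1 gives every step in the middle half of the window the right side of (2), up to the factor $K\sqrt{\kappa_h}$. For $q<2$, this factor is at most $K\sqrt p$ regardless of the sample size.

The random order is needed, since otherwise the only informative observation could be placed at position $k$. Section 4.2 shows that the factor $\sqrt{\kappa_h}$ and the restriction to the direction $x_k$ are also needed.

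## 3 Linear Learning Methods

### 3.1 Interval and penalty formulations

The first linear formulation in [13] minimizes $w^2$ over

$$C_k=\{w:\ a(x_i,y_i)\le w^Tx_i\le b(x_i,y_i),\ i=1,\dots,k\}.\tag{15}$$

This is (1) with losses equal to $0$ on an interval and $\infty$ elsewhere. Theorem 1 then involves $w_n^2-w_{m-1}^2$, exactly as Zhang's theorem does. Finite losses in (1) give the usual penalty formulation. The constant in Theorem 1 does not depend on their slope or curvature.

For independent, identically distributed observations, we write $M=E^{1/p}\|x\|^p$ from now on.

**Corollary 1.** *For independent, identically distributed observations with $EV_{2n}<\infty$,*

$$E^{1/q}|(w_{n+1}-w_n)^Tx_{n+1}|^q\le KM\sqrt{\kappa_n\,EV_{2n}/n}.$$

*Proof.* Condition on the unordered set of the first $2n$ observations, and apply Theorem 1 with $m=1$ and $k=n+1$. Then take expectations, using Hölder's inequality with $1/q=1/2+1/p$. ∎

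### 3.2 A formulation with a loss budget

The second linear formulation in [13] minimizes $w^2$ over

$$C_k=\Big\{w:\ \sum_{i=1}^kL_i(w^Tx_i)\le s\Big\},\tag{16}$$

where the losses are finite, non-negative and convex. For $s=0$ this is an instance of (15). For $s>0$, the termwise bound holds when some vector leaves part of the budget unused.

**Theorem 2.** *Let $s>0$. Fix $n$ observations and a vector $w_*$ with $\|w_*\|\le B$ and $\sum_{i=1}^nL_i(w_*^Tx_i)\le s/2$. Put the observations in uniformly random order, and let $M$ be the $p$-mean of their input norms. For $1<k\le n$ and $h=\min(k-1,n-k+1)$, the minimum-norm points of (16) satisfy*

$$E^{1/q}|(w_k-w_{k-1})^Tx_k|^q\le KBM\sqrt{\kappa_h/h}.$$

*Proof.* By Slater's condition there is $\lambda\ge0$ such that, for all $w$,

$$w^2+\lambda\sum_{i\le k}L_i(w^Tx_i)\ge w_k^2+\lambda s.\tag{17}$$

Taking $w=w_*$ gives $\lambda\le\bar\lambda:=2B^2/s$. Let $f_i$ be the function (3) for the loss $\bar\lambda L_i$.

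Put $e=L_k(w_k^Tx_k)$, and let $v$ be the minimum-norm point of

$$C'=\Big\{w:\sum_{i<k}L_i(w^Tx_i)\le s-e\Big\}.$$

We have $w_k\in C'\subseteq C_{k-1}$. By (17), $w_k$ minimizes $w^2+\lambda L_k(w^Tx_k)$ over $C'$. Since (3) increases with the loss, Lemma 1 gives $|(w_k-v)^Tx_k|\le f_k(v^Tx_k)$.

Let $\theta=2e/s$. If $\theta\le1$, then $(1-\theta)w_{k-1}+\theta w_*\in C'$, so $v^2\le w_{k-1}^2+\theta B^2$. If $\theta>1$, the same inequality follows from $v^2\le w_k^2\le B^2$. Because $v\in C_{k-1}$, strong convexity now gives

$$(v-w_{k-1})^2\le v^2-w_{k-1}^2\le\bar\lambda e.$$

As $f_k$ is 1-Lipschitz,

$$|(w_k-w_{k-1})^Tx_k|\le f_k(w_{k-1}^Tx_k)+2\|x_k\|\sqrt{\bar\lambda e}.$$

We have $\|w_{k-1}\|\le B$ and $\sum_{i<k}\bar\lambda L_i(w_{k-1}^Tx_i)\le2B^2$. These two facts replace (13) in the derivation of (14), which then bounds the first term. By symmetry $Ee\le s/k$, so Hölder's inequality bounds the $L_q$ norm of the second term by $2BM\sqrt{2/k}$. ∎

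Mere feasibility would not suffice. Take $H=\mathbb R$, all $x_i=1$, and $k\ge3$. Let one loss be $s|t|$ and all others be $s|1-t|/(k-2)$. The point $1$ is always feasible. Yet $w_{k-1}=0$ and $w_k=1$ whenever the exceptional loss is among the first $k-1$.

### 3.3 Kernel methods

None of the bounds involves the dimension of $H$. They therefore apply to any positive-definite kernel, with $x_i$ replaced by its feature vector. The only quantity required of the kernel is a moment of order $p/2$ of its diagonal.

## 4 Regression

### 4.1 Bounds for the last solution

Let the samples $(x_i,y_i)$ be independent and identically distributed. Let $f(t,x,y)\ge0$ be measurable and 1-Lipschitz in $t$, and define

$$Q(w)=E_{(x,y)}f(w^Tx,x,y)^q,\qquad Q_n(w)=\frac1n\sum_{i=1}^nf(w^Tx_i,x_i,y_i)^q.$$

The regression loss in [13] corresponds to $f=|t-y|$.

**Theorem 3.** *Let $\hat w$ be any measurable function of the first $n$ samples. Suppose that $\|\hat w\|\le B$ almost surely, where $B$ is a symmetric function of the first $2n$ samples. Then*

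$$[E\,Q(\hat w)]^{1/q}\le[E\,Q_n(\hat w)]^{1/q}+KM\sqrt{\kappa_n\,EB^2/n}.$$

*Proof.* Pair sample $i$ with sample $n+i$, and exchange each pair independently with probability $1/2$. This preserves the joint distribution and the value of $B$. Apply Lemma 3 conditionally on the pairs, with the training samples carrying the sign $-1$. Minkowski's inequality gives

$$[n\,E\,Q(\hat w)]^{1/q}\le[n\,E\,Q_n(\hat w)]^{1/q}+K\sqrt{\kappa_n}\,E^{1/q}(BX)^q.$$

By Hölder's inequality, $E^{1/q}(BX)^q\le(EB^2)^{1/2}(2n)^{1/p}M$. Divide by $n^{1/q}$. ∎

For minimum-norm solutions of (15) or (16), one may take $B=\sup\|w_n\|$. If $C_{2n}$ is almost surely non-empty, one may also take $B=\|w_{2n}\|$.

**Corollary 2.** *Let $f=|t-y|$, assume that the constraints are almost surely feasible, and take either choice of $B$. The constraints $|w^Tx_i-y_i|\le\varepsilon(x_i,y_i)$ give*

$$[E\,Q(w_n)]^{1/q}\le[E\,\varepsilon(x,y)^q]^{1/q}+KM\sqrt{\kappa_nEB^2/n}.$$

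*The constraint $\sum_{i\le n}|w^Tx_i-y_i|^q\le s$ gives*

$$[E\,Q(w_n)]^{1/q}\le(s/n)^{1/q}+KM\sqrt{\kappa_nEB^2/n}.$$

*Proof.* The constraints bound $E\,Q_n(w_n)$ by $E\,\varepsilon^q$ and by $s/n$, respectively. Apply Theorem 3. ∎

These are the bounds of Corollary 2 in [13], with the last solution in place of the average. For $q<2$, the moment condition and the order in $n$ are unchanged. The second bound also improves the noise term, since no part of the sample is spent on an averaging window. For $q=2$ and $s$ proportional to $n$, the optimized window in [13] leaves an excess of order $n^{-1/3}$. Here the excess is $O(\sqrt{(\log n)/n})$, uniformly in the noise level.

### 4.2 Noise-free lower bounds

Suppose that $y=w_*^Tx$ with $\|w_*\|=1$, and let $w_n$ be the minimum-norm interpolant. Then $V_{2n}\le1$. Since $w_{n+1}^Tx_{n+1}=y_{n+1}$, the step in Corollary 1 equals the prediction error.

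**Proposition 2.** *For every $1\le q\le2$ and $n\ge100$, there is a noise-free problem with $M>0$ and*

$$E^{1/q}|(w_{n+1}-w_n)^Tx_{n+1}|^q\ge\frac M{40}\sqrt{\kappa_n/n}.$$

*Proof.* We use a coupon-collector construction. Put $d=\lfloor2^{\kappa_n/2}\rfloor\le2\sqrt n$, and define $\alpha$ by $(1-\alpha)^n=1/(2d)$. Then

$$\frac{\kappa_n\ln2}{4n}\le\frac{\ln2d}{2n}\le\alpha\le\frac{\ln2d}n,$$

and $(d+1)\alpha\le1$ for $n\ge100$.

Let $e_0,\dots,e_d$ be orthonormal, and let $w_*=e_0$. Give probability $\alpha$ to each of the inputs

$$e_1,\ \dots,\ e_d,\ \frac{e_0+\cdots+e_d}{\sqrt{d+1}},$$

and the remaining probability to $0$. Then $M=((d+1)\alpha)^{1/p}\le2\alpha^{1/p}$.

Consider the event that some $e_j$ with $j\ge1$ is missing from the first $n$ inputs, while the other $d$ non-zero inputs all occur. Its probability is at least

$$d\big[(1-\alpha)^n-d(1-2\alpha)^n\big]\ge\tfrac14.$$

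On this event $w_n=(e_0+e_j)/2$. With conditional probability $\alpha$, the next input is $e_j$ and the error is $1/2$. The left side of the proposition is therefore at least $\alpha^{1/q}/8\ge M\sqrt\alpha/16$, which proves the claim. ∎

Thus the factor $\sqrt{\kappa_n}$ in Corollary 1 and Theorem 3 has the optimal order, jointly in $q$ and $n$. Since Corollary 1 follows from Theorem 1, the factor cannot be reduced there either.

**Proposition 3.** *For every $n\ge1$, the supremum of $E(w_{n+1}-w_n)^2$ over noise-free problems with $\|w_*\|=1$ is one.*

*Proof.* The upper bound is Proposition 1. In $\mathbb R^{n+1}$, take $w_*=e_0$ and $x=(\eta,t,\dots,t^n)$, where $\eta>0$ and $t$ is uniform on $[1/2,1]$. By the Vandermonde determinant, $n+1$ observations almost surely force $w_{n+1}=e_0$. The first $n$ observations have an interpolant with first coordinate zero and norm proportional to $\eta$. Hence $w_n\to0$ almost surely as $\eta\to0$, and dominated convergence applies. ∎

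So a single step can use the whole right side of Zhang's inequality, even for independent data. No dimension-free termwise improvement holds for the full norm of the step.

## 5 Classification

### 5.1 Bounds for the last solution

Let $y\in\{-1,1\}$. In this section $Q(w)=P(yw^Tx\le0)$, and $Q_n^\gamma(w)$ is the fraction of training samples with $y_iw^Tx_i<\gamma$.

**Theorem 4.** *Let $\hat w$ and $B$ be as in Theorem 3. For every fixed $\gamma>0$,*

$$[E\,Q(\hat w)]^{1/q}\le[E\,Q_n^\gamma(\hat w)]^{1/q}+\frac{KM}\gamma\sqrt{\kappa_nEB^2/n}.$$

*Proof.* Apply Theorem 3 to $f=\min(\gamma,\max(0,\gamma-yt))$. This function is 1-Lipschitz in $t$ and lies between $\gamma I(yt\le0)$ and $\gamma I(yt<\gamma)$. ∎

**Corollary 3.** *Let $L$ be non-negative, non-increasing and convex, with $L(\gamma)>0$. Let $w_n$ minimize $w^2$ subject to $\sum_{i\le n}L(y_iw^Tx_i)\le s$, assumed almost surely feasible. With either choice of $B$ from Section 4.1,*

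$$[E\,Q(w_n)]^{1/q}\le\Big(\frac s{nL(\gamma)}\Big)^{1/q}+\frac{KM}\gamma\sqrt{\kappa_nEB^2/n}.$$

*Proof.* The constraint implies $Q_n^\gamma(w_n)\le s/(nL(\gamma))$. ∎

For $q<2$ and bounded $s$ and $B$, the last soft-margin solution thus attains the order $n^{-q/2}$ that [13] obtains for the average.

### 5.2 Bounded inputs and the separable case

Suppose now that $\|x\|\le M$ and $B$ is constant. Every value of $p$ is then available, and optimizing it recovers a known tight rate. Put $\tau=E\,Q_n^\gamma(\hat w)$ and $\eta=B^2M^2/(\gamma^2n)$, and assume $0<\eta\le1$. Choose $u=\max(\tau,\eta)$, $p=2+\ln(1/u)$ and $\rho=K\sqrt{p\eta}$. Since $u^{(q-2)/q}=u^{-2/p}\le e^2$, Theorem 4 gives

$$E\,Q(\hat w)\le\tau+2\rho(u^{1/q}+\rho)^{q-1}\le\tau+2e^2\rho(\sqrt u+\rho).$$

Therefore

$$E\,Q(\hat w)\le\tau+K\Big(\sqrt{\tau\eta\ln(e/\tau)}+\eta\ln(e/\eta)\Big).$$

This is the expectation form of the margin bound of Larsen and Schalburg [5]. Theorem 4 extends it to inputs with finitely many moments.

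For the hard-margin support vector machine with bounded inputs, we obtain no improvement. Its logarithm-free rate is known in expectation [12] and with high probability [3]. Proposition 2 shows that the absence of a logarithm at $q=2$ does not extend to all interval constraints (15).

## 6 Summary

We have proved a termwise form of the sequential approximation bound for linear learning problems. In random order, each interior step, measured along the new input, satisfies Zhang's bound for the average step up to a factor of order $\sqrt{\min(p,\log n)}$. The result covers interval constraints, arbitrary non-negative convex penalties, and loss budgets with slack, in any Hilbert space. The factor is optimal even without noise.

The same analysis transfers the averaged regression and classification bounds of [13] to the last solution under the same moment conditions. We have not optimized the absolute constant, and we have not treated high-probability bounds.
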